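\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Zproj}{\hat Z^{\mathrm{proj}}}

\title{A Short Proof of Exact Recovery for\\ Distributed Low-rank Subspace Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) segments data drawn from several subspaces by solving a convex program. Talwalkar, Mackey, Mu, Chang and Jordan showed that a divide-and-conquer version, DFC-LRR, recovers the row space of the clean data with high probability despite outliers. Their proof extends a long analysis of LRR built on an oracle problem and a series expansion for a dual certificate. We give a short proof that needs neither. We take any optimal dual solution and replace its clean columns using one polar decomposition; complementary slackness then gives exact recovery. The only probabilistic tool is Hoeffding's scalar inequality. The argument tolerates a somewhat larger fraction of outliers, and with a matrix Chernoff bound it also permits much smaller subproblems.
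\end{abstract}

\section{Introduction}

Collections of images and motion trajectories are often modeled as samples from a few low-dimensional subspaces, mixed with outliers. To sort the columns of such a data matrix $M$ by subspace, Liu et al.~\cite{LLY} proposed the \emph{low-rank representation} (LRR) program
\begin{equation}\label{eq:lrr}
\min_{Z,S}\ \norm{Z}_*+\lambda\norm{S}_{2,1}\quad\text{subject to}\quad M=MZ+S.
\end{equation}
The DFC-LRR algorithm of Talwalkar et al.~\cite{TMMCJ} breaks this program into small subproblems that can be solved in parallel. The main theorem of~\cite{TMMCJ} says that, with high probability, the combined solution still recovers the row space of the clean data exactly.

The proof in~\cite{TMMCJ} follows a method that Xu et al.~\cite{XCS} devised for Outlier Pursuit and that Liu, Xu and Yan~\cite{LXY} carried over to LRR. One solves an \emph{oracle problem} in which the desired conclusion is imposed as a constraint, and bounds the coherence of its unknown solution. One then builds a dual certificate for that solution from a Neumann series, and argues separately that all other solutions share its structure. Many of these steps are imported into~\cite{TMMCJ} from~\cite{LXY}, and two sampling results are imported from~\cite{MTJ}. Later work has used dual certificates for tensor LRR~\cite{Wu} and has treated Outlier Pursuit as a black box after column sampling~\cite{LH}. We know of no earlier proof of the LRR or DFC-LRR guarantee that avoids this machinery.

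Our starting point is that convex duality already supplies a certificate for the actual solution. It need not have the properties we want, but it is easy to modify. We make three contributions.

\medskip
\textbf{Analysis:} We freeze the outlier columns of an optimal dual solution and maximize over its clean columns. This is a linear problem over a transformed spectral norm ball, so a polar factor solves it. The resulting formula shows at once that clean columns have zero residual and that the solution has the right column space.

\textbf{Sampling:} We prove the theorem of~\cite{TMMCJ}, with its regularization parameter and subproblem size, using only Hoeffding's inequality and a net. The column projection step needs no probabilistic analysis.

\textbf{Scope:} We show that $O(\log(n/\delta)/\gamma^*)$ columns per subproblem already suffice, where $\gamma^*$ is the outlier tolerance and $\delta$ the failure probability. We also show that $\gamma^*$ must depend on a conditioning parameter, which appears in the appendix of~\cite{TMMCJ} but not in its main statement.

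\medskip
Several ingredients are borrowed. The optimality conditions are standard; McCoy and Tropp~\cite[Sec.~3.1]{MT} state them in the same form for the identity dictionary and relate them to leverage scores. The spectral bound on the outlier columns of a certificate comes from~\cite{XCS}, and the use of $M^+$ to lift a certificate through the dictionary comes from~\cite{LXY}. Factoring one block of a contraction through the defect of the other is a classical device of operator theory~\cite{Douglas,DKW}. What we believe to be new is the exchange of columns in Sec.~\ref{sec:exchange}.

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The main theorem is proved in Appendices~\ref{sec:main-proof} and~\ref{sec:sub-proof}, and the two supplementary results in Appendix~\ref{sec:extra}.

\medskip
\textbf{Notation} We write $U_A\Sigma_AV_A^\top$ for the compact SVD of a matrix $A$ and $A^+$ for its pseudoinverse. The norms $\norm{A}$ and $\norm{A}_*$ are the spectral and nuclear norms, while $\norm{A}_{2,1}$ and $\norm{A}_{2,\infty}$ are the sum and the maximum of the Euclidean column norms. We use the trace inner product and the semidefinite order $\preceq$.

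\section{Divide-and-Conquer Segmentation}\label{sec:alg}

\subsection{The Segmentation Model}
The data matrix is $M=L_0+S_0\in\R^{m\times n}$. The matrix $S_0$ has $\gamma n$ nonzero columns, the \emph{outliers}, and $L_0$ vanishes on those columns. The remaining columns are \emph{clean}. As in~\cite{TMMCJ}, we assume that
\[
\range(L_0)\cap\range(S_0)=\{0\}.
\]
Let $r\ge1$ be the rank of $L_0$, put $V=V_{L_0}$, and let $v_j\in\R^r$ be the $j$th row of $V$, written as a column. The goal is to find $\range(V)$, the row space of $L_0$. It determines the segmentation when the clean columns come from independent subspaces.

\subsection{The DFC-LRR Algorithm}
The algorithm of~\cite{TMMCJ} has three steps.

\medskip\noindent
\textbf{D step:} Split the column indices uniformly at random into $t$ \emph{blocks} of size $l=n/t$. Let $C_1,\dots,C_t$ be the corresponding submatrices of $M$.

\medskip\noindent
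\textbf{F step:} For each $C=C_i$, find a solution $(\hat Z_i,\hat S_i)$ of
\begin{equation}\label{eq:sub}
\min_{Z,S}\ \norm{Z}_*+\lambda\norm{S}_{2,1}\quad\text{subject to}\quad C=MZ+S.
\end{equation}

\noindent
\textbf{C step:} Return $\Zproj$, the orthogonal projection of $[\hat Z_1,\dots,\hat Z_t]$ onto $\range(\hat Z_1)$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Conditions for Recovery}
We use the same two conditions as~\cite{LXY,TMMCJ}. The first keeps any one column from carrying too much of the row space.

\begin{definition}[Coherence]
A matrix $L$ with $n$ columns is \emph{$(\mu,r)$-coherent} if it has rank $r$ and $\norm{V_L^\top}_{2,\infty}^2\le\mu r/n$.
\end{definition}

The second measures how well $M$ is conditioned along that row space.

\begin{definition}[Relative well-definedness]
For $\beta>0$, the matrix $M$ is \emph{$\beta$-RWD} if $\norm{\Sigma_M^{-1}V_M^\top V}\le1/(\beta\norm{M})$.
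\end{definition}

Every $M$ is $\beta$-RWD for some $\beta>0$, so this definition names a parameter and excludes no data.

\subsection{High Probability Recovery}
The following is the main theorem of~\cite[Sec.~3.2]{TMMCJ}, with explicit constants.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:alg}, let $L_0$ be $(\frac{\mu}{1-\gamma},r)$-coherent and let $M$ be $\beta$-RWD. Fix $\delta\in(0,1)$ and any $\gamma^*$ with
\begin{equation}\label{eq:gamma}
0<\gamma^*\le\frac{\beta^2}{\beta^2+16\mu r}.
\end{equation}
Run DFC-LRR with $\lambda=3/(7\norm{M}\sqrt{\gamma^*l})$. If $\gamma<\gamma^*$ and
\begin{equation}\label{eq:l}
l\ge r\mu\log(4n/\delta)/(\gamma^*-\gamma)^2,
\end{equation}
then, with probability at least $1-\delta$, the column space of $\Zproj$ is the row space of $L_0$, whichever solutions are chosen in the F step.
\end{theorem}

The statement in~\cite{TMMCJ} has an extra factor $c>1$ on the right of~\eqref{eq:l}. The threshold defined in its Appendix~A.1 is
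\[
\frac{324\beta^2}{324\beta^2+49(11+4\beta)^2\mu r}.
\]
Since $49\cdot11^2/324>16$, this value and every smaller positive one satisfy~\eqref{eq:gamma}. Thus Thm.~\ref{thm:main} contains the original guarantee.

Condition~\eqref{eq:l} forces $l$ to be at least of order $(\mu r)^3\beta^{-4}\log(n/\delta)$, and it cannot be met when $\gamma=\gamma^*$. A stronger concentration inequality removes both drawbacks.

\begin{proposition}\label{prop:small}
Thm.~\ref{thm:main} remains true for all $\gamma\le\gamma^*$ if~\eqref{eq:l} is replaced by $l\ge27\log(2n/\delta)/\gamma^*$.
\end{proposition}

At the largest $\gamma^*$ in~\eqref{eq:gamma}, this asks for only $O(\mu r\beta^{-2}\log(n/\delta))$ columns per block.

The main text of~\cite{TMMCJ} describes $\gamma^*$ as depending on $\mu$ and $r$, leaving implicit the dependence on $\beta$ that its proof uses. That dependence cannot be dropped, even when there are no outliers.

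\begin{proposition}\label{prop:beta}
Let $n$ be even, $\gamma^*\in(0,1)$ and $0<\beta<\min(1,\frac73\sqrt{\gamma^*})$. There is a $(1,2)$-coherent, $\beta$-RWD matrix $M=L_0\in\R^{2\times n}$ on which DFC-LRR with $\lambda=3/(7\norm{M}\sqrt{\gamma^*l})$ fails to recover the row space, for every $l$ and every partition.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The guarantee for DFC-LRR reduces to one exchange of columns in an optimal dual solution, together with scalar concentration. The exchange works for any block that has few outliers and whose clean columns have small leverage. Taking $t=1$, it also proves exact recovery for the undivided program~\eqref{eq:lrr}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}
The proof combines a deterministic guarantee for one block (Sec.~\ref{sec:block}) with a check that random blocks meet its hypotheses (Sec.~\ref{sec:random}). We first record three consequences of the model.

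\begin{itemize}
\item[(i)] Since $V^\top=\Sigma_{L_0}^{-1}U_{L_0}^\top L_0$, we have $v_j=0$ for every outlier $j$. Hence $S_0V=0$ and $MVV^\top=L_0$.

\item[(ii)] If $Mx=0$, then $L_0x=-S_0x$, so $L_0x=0$. Hence $\range(V)\subseteq\range(M^\top)$. As $(M^+)^\top=U_M\Sigma_M^{-1}V_M^\top$, every $x\in\range(V)$ satisfies
\[
M^\top(M^+)^\top x=x\qquad\text{and}\qquad\norm{(M^+)^\top x}\le\frac{\norm{x}}{\beta\norm{M}}.
\]
In particular $\beta\le1$.

\item[(iii)] Put $b=\mu r/(1-\gamma)$, so that $\norm{v_j}^2\le b/n$ for all $j$. Summing over the clean columns gives $\mu\ge1$. Moreover,~\eqref{eq:gamma} and $\gamma\le\gamma^*$ give $b\le\beta^2/(16\gamma^*)\le1/(16\gamma^*)$.
\end{itemize}

\subsection{Analysis of One Block}\label{sec:block}
For a block $J\subseteq\{1,\dots,n\}$, let $s$ be its number of outliers and let $\Gamma=\sum_{j\in J}v_jv_j^\top$. When $\Gamma$ is invertible, let $\eta^2=\max_{j\in J}v_j^\top\Gamma^{-1}v_j$ be the largest leverage score in the block.

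\begin{theorem}\label{thm:sub}
Let $M$ be $\beta$-RWD and let $C$ be its submatrix on a block $J$. Suppose that $\Gamma$ is invertible and that
\begin{equation}\label{eq:window}
\lambda\norm{M}\sqrt s\le\frac12\qquad\text{and}\qquad\lambda\norm{M}>\frac{5\eta}{2\sqrt3\,\beta}.
\end{equation}
Then every solution $(\hat Z,\hat S)$ of~\eqref{eq:sub} has $\range(\hat Z)=\range(V)$.
\end{theorem}

We prove Thm.~\ref{thm:sub} in Appendix~\ref{sec:sub-proof}. Call a block \emph{regular} if
\[
s\le\tfrac43\gamma^*l\qquad\text{and}\qquad\tfrac nl\,\Gamma\succeq\tfrac34I.
\]
By (iii), a regular block has $\eta^2\le4b/(3l)\le\beta^2/(12\gamma^*l)$. It therefore satisfies~\eqref{eq:window} for the prescribed $\lambda$, because
\[
\lambda\norm{M}\sqrt s\le\frac37\sqrt{\frac43}<\frac12
\qquad\text{and}\qquad
\frac{5\eta}{2\sqrt3\,\beta}\le\frac{5}{12\sqrt{\gamma^*l}}<\frac{3}{7\sqrt{\gamma^*l}}=\lambda\norm{M}.
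\]
If all blocks are regular, then every $\hat Z_i$ has column space $\range(V)$. The C step then changes nothing, and $\range(\Zproj)=\range(V)$. It remains to show that all blocks are regular with probability at least $1-\delta$.

\subsection{Regularity of Random Blocks}\label{sec:random}
Each block $J$ is a uniformly random $l$-subset of $\{1,\dots,n\}$. We use Hoeffding's inequality for sampling without replacement~\cite[Sec.~6]{Hoeffding}: if $y_1,\dots,y_n\in[0,R]$ have mean $\bar y$ and $\tau>0$, then each of the two events $\pm(\frac1l\sum_{j\in J}y_j-\bar y)\ge\tau$ has probability at most $e^{-2l\tau^2/R^2}$.

Put $p=\delta/(4n)$ and $\Delta=\gamma^*-\gamma$. Then $e^{-l\Delta^2}\le p^r$ by~\eqref{eq:l}. Taking $y_j$ to be the outlier indicator gives
\[
\Pr(s\ge\gamma^*l)\le e^{-2l\Delta^2}\le p^2.
\]
Next let $E=\frac nl\Gamma-I$ and fix a unit vector $x\in\R^r$. The numbers $y_j=n\ip{x}{v_j}^2$ have mean $1$ and lie in $[0,b]$, and $b\le1/(16\Delta)$ by (iii). Hence
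\[
\Pr\big(|x^\top Ex|\ge\tfrac18\big)\le2e^{-8l\Delta^2}\le2p^{8r}.
\]
We finish with the usual net argument~\cite{Vershynin}. A maximal $\frac14$-separated subset $N$ of the unit sphere has at most $9^r$ points, by comparing volumes. Every unit vector lies within $\frac14$ of $N$, so $\norm{E}\le\max_{x\in N}|x^\top Ex|+\frac12\norm{E}$. Thus $\norm{E}\le\frac14$ except with probability at most $2(9p^8)^r$.

Since $p\le\frac14$, a block fails to be regular with probability at most $p^2+2(9p^8)^r\le p$. A union bound over the $t\le n$ blocks proves Thm.~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sub}}\label{sec:sub-proof}
Fix a solution $(\hat Z,\hat S)$ of~\eqref{eq:sub}.

\subsection{Optimality Conditions}
Call $Q\in\R^{m\times l}$ \emph{feasible} if $\norm{M^\top Q}\le1$ and $\norm{Q}_{2,\infty}\le\lambda$. By duality of norms, every feasible $Q$ satisfies
\begin{equation}\label{eq:weak}
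\ip{Q}{C}=\ip{M^\top Q}{\hat Z}+\ip{Q}{\hat S}\le\norm{\hat Z}_*+\lambda\norm{\hat S}_{2,1}.
\end{equation}
A \emph{certificate} is a feasible $Q$ that attains equality.

\begin{lemma}\label{lem:opt}
A certificate exists. If $Q$ is any certificate and $W=M^\top Q$, then
\begin{itemize}
\item[(a)] $\hat Se_j=0$ whenever $\norm{Qe_j}<\lambda$, and
\item[(b)] $(I-WW^\top)\hat Z=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $\hat Z$ minimizes the finite convex function $\norm{Z}_*+\lambda\norm{C-MZ}_{2,1}$. By the sum and chain rules for subgradients~\cite[Thms.~23.8 and~23.9]{Rockafellar}, there is a subgradient $Q$ of $\lambda\norm{\cdot}_{2,1}$ at $\hat S$ such that $M^\top Q$ is a subgradient of $\norm{\cdot}_*$ at $\hat Z$. This says exactly that $Q$ is a certificate.

Equality in~\eqref{eq:weak} forces $\ip{Qe_j}{\hat Se_j}=\lambda\norm{\hat Se_j}$ for each $j$, which gives (a). It also forces $u^\top Ww=1$ for each pair $(u,w)$ of left and right singular vectors in the compact SVD of $\hat Z$. Since $\norm{W}\le1$, we get $W^\top u=w$ and $Ww=u$, which gives (b).
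\end{proof}

\subsection{Exchanging the Clean Columns}\label{sec:exchange}
Dividing $M$, $C$ and $\hat S$ by $\norm{M}$ and multiplying $\lambda$ by $\norm{M}$, we may assume that $\norm{M}=1$. Order the block as $C=[C_G,C_B]$, with the clean columns first and the $s$ outliers last, and split other matrices in the same way. Let $Y$ be the matrix whose columns are the $v_j$ for the clean $j\in J$, and put $Z_0=VY$. By (i), $YY^\top=\Gamma$, so $Y$ has rank $r$. Also by (i), $C_G=MZ_0=U_{L_0}\Sigma_{L_0}Y$, so $C_G$ has rank $r$.

Take any certificate $Q$ and let $W=M^\top Q$. By~\eqref{eq:window}, $\norm{W_B}\le\norm{Q_B}\le\lambda\sqrt s\le\frac12$. We may therefore define
\[
A=(I-W_BW_B^\top)^{1/2},\qquad\text{with}\quad\norm{A^{-1}}\le2/\sqrt3.
\]
The constraint $\norm{W}\le1$ reads $W_GW_G^\top\preceq A^2$, that is, $\norm{A^{-1}W_G}\le1$.

Let $O=U_{AZ_0}V_{AZ_0}^\top$ be the polar factor of $AZ_0$, and put $X=A^{-1}O$. Since $O$ has the same column and row spaces as $AZ_0=AVY$,
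\[
\range(X)=\range(V)\qquad\text{and}\qquad O^\top O=Y^\top\Gamma^{-1}Y.
\]
Thus the columns of $O$ have norm at most $\eta$, and those of $X$ have norm at most $2\eta/\sqrt3$. Now replace the clean columns of $Q$ by setting
\[
Q'=[Q'_G,\,Q_B],\qquad Q'_G=(M^+)^\top X-Q_BW_B^\top X.
\]
By (ii), $M^\top Q'_G=X-W_BW_B^\top X=A^2X=AO$. Hence $W'=M^\top Q'$ equals $[AO,\,W_B]$. We check three properties of $Q'$.

\medskip\noindent
\textbf{The clean columns are short.} By (ii) and~\eqref{eq:window},
\begin{equation}\label{eq:short}
\norm{Q'_G}_{2,\infty}\le\Big(\frac1\beta+\frac14\Big)\frac{2\eta}{\sqrt3}\le\frac{5\eta}{2\sqrt3\,\beta}<\lambda.
\end{equation}

\noindent
\textbf{The spectral constraint holds.} Since $OO^\top$ is an orthogonal projection,
\begin{equation}\label{eq:defect}
I-W'W'^\top=A(I-OO^\top)A\succeq0.
\end{equation}
The null space of this matrix is $A^{-1}\range(O)=\range(V)$.

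\medskip\noindent
\textbf{The objective does not decrease.} Using $C_G=MZ_0$ and $\norm{A^{-1}W_G}\le1$,
\[
\ip{Q_G}{C_G}=\ip{A^{-1}W_G}{AZ_0}\le\norm{AZ_0}_*=\ip{O}{AZ_0}=\ip{Q'_G}{C_G}.
\]

So $Q'$ is feasible and $\ip{Q'}{C}\ge\ip{Q}{C}$. By~\eqref{eq:weak}, $Q'$ is also a certificate. Lem.~\ref{lem:opt}(b) and~\eqref{eq:defect} now give $\range(\hat Z)\subseteq\range(V)$. Lem.~\ref{lem:opt}(a) and~\eqref{eq:short} give $\hat S_G=0$, so $M\hat Z_G=C_G$ and $\hat Z$ has rank at least $r$. Therefore $\range(\hat Z)=\range(V)$. \qed

\section{Proofs of Propositions~\ref{prop:small} and~\ref{prop:beta}}\label{sec:extra}

\subsection{Smaller Subproblems}
We use the following consequence of the matrix Chernoff bound for sampling without replacement~\cite[Thm.~2.2]{Tropp}. Let $X_1,\dots,X_n$ be $k\times k$ positive semidefinite matrices of norm at most $R$, with $\frac ln\sum_jX_j=aI$. For a uniformly random $l$-subset $J$ and $\epsilon\in(0,1)$, the sum $T=\sum_{j\in J}X_j$ satisfies
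\[
\Pr\big(\lambda_{\min}(T)\le(1-\epsilon)a\big)\le ke^{-\epsilon^2a/(2R)},\qquad
\Pr\big(\lambda_{\max}(T)\ge(1+\epsilon)a\big)\le ke^{-\epsilon^2a/(3R)}.
\]

\begin{proof}[Proof of Prop.~\ref{prop:small}]
Put $q=e^{-\gamma^*l/27}\le\delta/(2n)$. Apply the first bound to $X_j=v_jv_j^\top$, with $a=l/n$, $R=b/n$ and $\epsilon=\frac14$. By (iii), the condition $\frac nl\Gamma\succeq\frac34I$ fails with probability at most $re^{-l/(32b)}\le re^{-\gamma^*l/2}\le rq^2$.

Next apply the second bound to the scalars $X_j=1$ for outliers and $X_j=(\gamma^*-\gamma)/(1-\gamma)$ for clean columns, with $a=\gamma^*l$, $R=1$ and $\epsilon=\frac13$. Since $s\le T$, the condition $s\le\frac43\gamma^*l$ fails with probability at most $q$.

Hence all blocks are regular except with probability at most $t(q+rq^2)\le\delta/2+\delta^2/4\le\delta$, and Sec.~\ref{sec:block} applies.
\end{proof}

\subsection{Dependence on $\beta$}
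\begin{proof}[Proof of Prop.~\ref{prop:beta}]
Let half of the columns of $M=L_0$ equal $(1,\beta)^\top/\sqrt n$ and the other half $(1,-\beta)^\top/\sqrt n$. The singular values of $M$ are $1$ and $\beta$, and $v_j=(1,\pm1)^\top/\sqrt n$. Hence $M$ is $(1,2)$-coherent and $\beta$-RWD. The second column $u$ of $V$ has $\norm{Mu}=\beta$.

Suppose that $u\in\range(\hat Z_1)$, and let $Q$ be a certificate for the first block. By Lem.~\ref{lem:opt}(b),
\[
1=\norm{Q^\top Mu}\le\lambda\sqrt l\,\beta=\frac{3\beta}{7\sqrt{\gamma^*}}<1,
\]
a contradiction. Since $\range(\Zproj)\subseteq\range(\hat Z_1)$, the vector $u$ is missing from the column space of $\Zproj$.
\end{proof}

\end{document}
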